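# Comparison-based algorithms are robust, but anytime robustness has an exponential worst-case price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelly, Ruette and Teytaud proved that, in the worst case over increasing transformations of the fitness, a deterministic optimizer can be replaced without loss by a comparison-based one. The transformation in their theorem depends on the number of iterations. Asymptotic convergence rates call for one transformation for the whole run, and this paper determines what the replacement then costs. The two main results are: (i) for every deterministic optimizer and every $\varepsilon>0$, a comparison-based algorithm reproduces its first $n$ steps within $3n+\varepsilon2^n$ evaluations, for all $n$ at once, under one continuous transformation depending on the fitness; (ii) the order $2^n$ is optimal, even for randomized comparison-based algorithms and for quasi-convex functions of one variable with a single jump. For continuous functions on a connected separable metric space, the loss almost vanishes if all continuous transformations are allowed. It is again at least exponential in the worst case if the transformations have a prescribed modulus of continuity. If they are $C^2$, it has no bound, already for the sphere function in dimension at least 2.

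**Keywords**

Theory, comparison-based algorithms, robust optimization, anytime optimization, lower bounds.

## 1 Introduction

A standard argument for discarding fitness values is that only their ranking survives an unknown increasing transformation. This argument is a theorem when the number of iterations is fixed [4]. We study how far it extends to infinite runs.

We begin with the definitions. We then recall earlier work and summarize the results.

### Definitions and notations

We use the model of [4]. A deterministic *optimization algorithm* on a domain $D$ is a map $Opt$ from finite histories to $D^2$. On a fitness function $f:D\to\mathbb R$, to be minimized, it generates
$$(x_n,x'_n)=Opt(x_1,f(x_1),\dots,x_{n-1},f(x_{n-1})),\qquad n\ge1 .$$
The point $x_n$ is *visited* and the point $x'_n$ is *recommended*. We write $x_n(Opt,f)$ and $x'_n(Opt,f)$ when necessary. The algorithm is *comparison-based* if it uses the fitness values only through the signs of their differences. A *randomized* algorithm also depends, measurably, on a random seed.

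"Increasing" always means strictly increasing. Let $G$ be the set of increasing maps $\mathbb R\to\mathbb R$, and $G^0$ the set of continuous ones.

Let $F$ be a set of fitness functions on $D$, and let $H\subset G$. A map $T:\mathbb N\to\mathbb N$ is an *admissible slowdown* for $(F,H)$ if, for every deterministic $Opt$, there is a comparison-based $Opt'$, possibly randomized, such that for every $f\in F$, almost surely,
$$\exists g\in H,\quad f\big(x'_{T(n)}(Opt',f)\big)\le f\big(x'_n(Opt,g\circ f)\big)\ \text{ for all large } n. \tag{1}$$
Thus $T(n)$ steps with comparisons are as good as $n$ steps with transformed values. We call this *anytime robustness*, because the same $g$ serves at all times. Our upper bounds use deterministic algorithms $Opt'$. Our lower bounds show that (1) fails almost surely.

### Comparison-based algorithms at a fixed horizon

The proof of Theorem 1 in [4] feeds $Opt$ with artificial values ranked like the true ones. Any finite list of such values comes from some $g\in G$, which can even be taken $C^\infty$. So no slowdown is needed if $g$ may depend on $n$.

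Related results for ordinal problems of fixed size are due to Moran, Snir and Manber [7] and, for randomized online algorithms, to Gravin, Sun and Tang [5]. Doerr and Winzen [2] study ranking-based black-box complexity on finite domains. Recent work gives complexity bounds for optimization with comparison oracles at a prescribed accuracy [9, 10].

### Asymptotic convergence rates

A convergence rate usually describes the tail of a run on a fixed function, as in [1]. Its constant, and the time from which it holds, depend on that function. A transformation that changes with $n$ says nothing about such a rate.

The corollary on convergence rates in [4] concerns error bounds common to all functions of a family. Its proof aims at one continuous $g$ for the whole run, under the assumption that the visited values converge to $\inf f$. The remark following it shows that the artificial values may otherwise come from no increasing map at all. This leaves open whether a better construction works for all optimizers, and at what cost. We know of no earlier answer.

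### Overview of the paper

The results are summarized below.

| Fitness functions | Transformations | Admissible slowdowns |
|---|---|---|
| all functions on an interval | $G$ or $G^0$ | exactly those with $\liminf T(n)/2^n>0$ (Theorems 1 and 2) |
| continuous, on a connected separable metric space | $G$ or $G^0$ | include every increasing $T$ with $T(n)-n\to\infty$ (Theorem 3) |
| continuous and quasi-convex, on an interval | prescribed modulus of continuity | none with $\liminf T(n)/2^n=0$ (Theorem 4) |
| sphere functions, dimension $d\ge2$ | $C^2$ | none (Theorem 5) |

The first line is the main result. It says that over an infinite run, an arbitrarily transformed fitness value can be worth one bit more than its rank, and no more. The upper bound is proved in Section 2 and the lower bound in Section 3. Section 4 treats continuous functions.

Several ingredients come from elsewhere. Simulation with artificial values is the idea of [4]. We count its variants as one counts advice strings in online computation [3], using Kraft's inequality. Locating a jump from large differences is a classical device. Plaskota and Wasilkowski [8] use such detection for integration, where they also find a gap between the worst-case and asymptotic settings.

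## 2 One bit per evaluation is enough

**Notations.** Let $\psi(t)=\frac12+\frac14\arctan t$, whose range is contained in $[\frac1{10},\frac9{10}]$. Given $f$, we write $z(x)=\psi(f(x))$.

We shall build finite sets $\{0,1\}=P_0\subset P_1\subset\dots\subset[0,1]$ and an increasing *labelling* $\varphi:\bigcup_nP_n\to[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. A *cell* at time $n$ is an open interval $(a,b)$ between consecutive points of $P_n$. Its *width* is $b-a$, its *height* is $\varphi(b)-\varphi(a)$, and its *middle label* is $(\varphi(a)+\varphi(b))/2$. A *chain* is a sequence $C_0\supset C_1\supset\cdots$, where $C_n$ is a cell at time $n$.

**Lemma 1: Extension of a labelling.** *Assume that along every chain, the width tends to $0$ if and only if the height tends to $0$. Then $\varphi$ extends to an increasing homeomorphism of $[0,1]$.*

**Proof.** Let $\varphi_n$ be the piecewise affine interpolation of $\varphi$ on $P_n$. For a chain $C_n=(a_n,b_n)$, let $a,b,\alpha,\beta$ be the limits of $a_n,b_n,\varphi(a_n),\varphi(b_n)$. If $a=b$, then $\alpha=\beta$ and $\varphi_n(a)\to\alpha$. If $a<b$, then $\alpha<\beta$, and $\varphi_n$ converges on $[a,b]$ to the increasing affine map onto $[\alpha,\beta]$. Every point belongs to such a set $[a,b]$. Hence $\varphi_n$ converges pointwise to a nondecreasing extension $h$ of $\varphi$.

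For $t<1$, take the chain with $a_n\le t<b_n$. If $b>t$, then $h$ is affine on $[t,b]$. If $b=t$, then $h(b_n)\to\beta=h(t)$. In both cases $h$ is right-continuous at $t$. Left-continuity is symmetric.

Suppose that $h$ is constant on a nondegenerate interval. This interval contains at most one point of $\bigcup_n P_n$. So it has a nondegenerate subinterval contained in all the cells of one chain. There $h$ has positive slope, a contradiction. □

**Theorem 1: Simulation of an infinite run.** *Let $D$ be any domain, $Opt$ a deterministic algorithm, and $\varepsilon>0$. There is a deterministic comparison-based algorithm $Opt'$, which always recommends its best previously visited point, with the following property. For every $f:D\to\mathbb R$, there is $g\in G^0$ such that, for all $n$, the points*
$$x_i(Opt,g\circ f),\quad x'_i(Opt,g\circ f)\qquad(i\le n)$$
*are visited by $Opt'$ on $f$ within $3n+\varepsilon2^n$ evaluations.*

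**Interpretation.** The labels must leave a gap exactly where the true values leave one. Comparisons do not tell where this happens, so $Opt'$ follows many guesses in parallel. Keeping track of a gap costs one bit each time its cell is split. The other steps cost less than one bit, and the savings pay for guessing new gaps.

**Proof.** Every finite sequence of rational answers $y_1,\dots,y_{n-1}$ determines the next pair $(x_n,x'_n)$ output by $Opt$. Let $X=\{u_1,u_2,\dots\}$ be the set of all points $x_n$ so obtained, listed with repetitions if it is finite. This countable set does not depend on $f$. Put $K=2/\varepsilon$.

**Step 1: We define a tree of scenarios.** A scenario of length $n$ carries a set $P_n$, a rational labelling $\varphi$ of $P_n$, a set of *marked* cells, answers $y_1,\dots,y_n$, and a *weight*. The scenario of length $0$ has one unmarked cell and weight $1$.

To extend a scenario of length $n-1$, let $x_n$ be the point requested by $Opt$ after the answers $y_1,\dots,y_{n-1}$. There are three cases.

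- **(E)** The value $z(x_n)$ already belongs to $P_{n-1}$. There is one extension, with the same cells, marks and weight.
- **(M)** The value $z(x_n)$ lies in a marked cell. We insert it and choose one of the two pieces. That piece is marked and the other is unmarked. The new label is placed so that the marked piece receives the fraction $1-2^{-n}$ of the height. Each of the two choices multiplies the weight by $1/2$.
- **(U)** The value $z(x_n)$ lies in an unmarked cell. We insert it with the middle label. In each of the two pieces, we then insert the first of $z(u_1),\dots,z(u_n)$ lying in that piece, if there is one, again with the middle label. This produces at most four pieces. We either mark none of them, which multiplies the weight by $3/4$, or mark exactly one, which multiplies it by $1/16$.

In all cases $y_n=\varphi(z(x_n))$, and the other cells are unchanged. The labels are rational, so $x_n\in X$ and $P_n\subset z(X)\cup\{0,1\}$. Labels, marks and weights can all be computed from comparisons.

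**Step 2: We define $Opt'$ and count its evaluations.** The *credit* of a scenario of length $n$ is $2^n$ times its weight. It is multiplied by $2$ in case (E) and by $1$ in case (M). In case (U), it is multiplied by $3/2$ if no mark is created, and by $1/8$ otherwise.

A scenario is *retained* if each of its prefixes, including itself, has no marked cell or has credit at least $K$. Exactly one scenario of length $n$ has no marked cell, and the weights of the scenarios of length $n$ sum to at most $1$. So at most $1+2^n/K$ of them are retained.

In round $n$, the algorithm $Opt'$ visits $u_n$. It also visits the two points $x_n,x'_n$ of every retained scenario of length $n-1$. It can then compute the retained scenarios of length $n$. The first $n$ rounds use at most
$$n+2\sum_{m=0}^{n-1}\left(1+2^m/K\right)\le3n+\varepsilon2^n$$
evaluations.

It remains to find an infinite retained scenario that is the run of $Opt$ on some $g\circ f$.

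**Step 3: We select a scenario, using knowledge of $f$.** Call *holes* the connected components of $(0,1)\setminus\overline{z(X)}$, and number them $H_1,H_2,\dots$. At every time, each hole lies in a single cell. We maintain one *protected* hole in each marked cell, by the following choices.

- In case (M), mark the piece containing the protected hole.
- In case (U), let $i$ be the least index of a hole in the cell being split. If $i$ exists and the credit before the step is at least $8Ki$, mark the piece containing $H_i$ and declare $H_i$ protected. Otherwise, mark nothing.

A protected hole stays in a marked cell forever, so each hole is declared protected at most once. The credit decreases only at such a declaration, and it is at least $Ki$ just after the declaration of $H_i$. Therefore every prefix of the selected scenario is retained. Moreover,
$$\text{if (U) occurs infinitely often, the credit tends to infinity.} \tag{2}$$
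Indeed, if there are finitely many declarations, the credit is eventually nondecreasing and is multiplied by $3/2$ infinitely often. If there are infinitely many, their indices are distinct, so the lower bounds $Ki$ tend to infinity.

**Step 4: We check the assumption of Lemma 1.** Consider a chain $(C_n)$ of the selected scenario. If it is eventually constant, its width and height have positive limits.

Suppose next that $C_n$ is marked for all large $n$. Then the chain follows one protected hole, so its width has a positive limit. Its height also has a positive limit, since $\prod_{n\ge1}(1-2^{-n})>0$.

In the remaining case, the chain is split infinitely often and is unmarked infinitely often. An unmarked cell stays unmarked until it is split. So there is an infinite set $S$ of steps $n$ at which $C_{n-1}$ is split by rule (U). Each such step divides the height by at least $2$, and the height tends to $0$.

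Assume that the width does not tend to $0$. Then some nonempty open interval $J$ is contained in every $C_n$, and no point of $J$ is ever inserted.

- Suppose that $z(u_m)\in J$ for some $m$. At each step $n\in S$ with $n\ge m$, one of the two pieces created by $z(x_n)$ contains $J$. Rule (U) inserts in that piece a new value among $z(u_1),\dots,z(u_m)$. This can happen at most $m$ times.
- Otherwise, $J$ is contained in a hole $H_i$, and $H_i\subset C_n$ for all $n$. By (2), the credit exceeds $8Ki$ before every sufficiently late step in $S$. At each such step, a hole of index at most $i$ is declared protected. This can happen at most $i$ times.

Both alternatives contradict the infiniteness of $S$. Hence the width tends to $0$.

**Step 5: Conclusion.** Lemma 1 gives a homeomorphism $h$ extending $\varphi$. The map $g=h\circ\psi$ belongs to $G^0$ and satisfies $g(f(x_n))=y_n$ for all $n$. By induction, the selected scenario is the run of $Opt$ on $g\circ f$. □

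## 3 One bit per evaluation is necessary, even with randomness

The hard functions consist of a well and a ramp. The well contains the optimum, and can only be explored by blind search on nested plateaus. The ramp is increasing, so its ranking carries no information. Its values will reveal the optimum.

### 3.1 Functions on which comparisons are slow

Fix integers $m_0=0$ and $m_j\ge3(m_{j-1}+j)$ for $j\ge1$, and put
$$N_j=2^{m_j-m_{j-1}-j}.$$
Then $m_j\ge3^j$ and $N_j\ge2^{2m_j/3}$ for $j\ge1$, and $(N_j)$ is increasing.

Let $W$ be the set of non-dyadic points of $(0,1)$. For $w\in W$, let $I_m(w)$ be the closed dyadic interval of length $2^{-m}$ containing $w$. Choose any increasing *ramp* $r_w:[0,1]\to\mathbb R$ with $r_w(0)=0$. On $D=[-1,3]$, define
$$b_j(x)=\max\{0,\ 1-2^{m_j}\operatorname{dist}(x,I_{m_j}(w))\},$$
$$f_w(x)=\begin{cases}-\sum_{j\ge1}2^{-j}b_j(x)&\text{if }-1\le x\le2,\\ r_w(x-2)&\text{if }2\le x\le3.\end{cases} \tag{3}$$
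The function $f_w$ is continuous on $[-1,2]$ and has the unique minimizer $w$. It is nonincreasing to the left of $w$ and nondecreasing to the right, hence quasi-convex. Also,
$$f_w\le-1+2^{-j}\quad\text{on }I_{m_j}(w). \tag{4}$$
If $\operatorname{dist}(x,I_{m_j}(w))\ge2^{-m_j}$, then $b_i(x)=0$ for all $i\ge j$, and so
$$f_w(x)\ge-1+2^{1-j}. \tag{5}$$

**Lemma 2: Blind search.** *Let $Opt'$ be a randomized comparison-based algorithm, and write $x'_N=x'_N(Opt',f_w)$. For almost every $w$, almost surely:*

*a) for all large $j$ and all $N\le N_j$, $f_w(x'_N)\ge-1+2^{1-j}$;*

*b) for all large $j$, $|x'_{N_j}-w|\ge2^{-m_{j-1}-j}$;*

*c) for all large $N$, $|x'_N-w|\ge N^{-3}$.*

**Proof.** The run does not depend on the choice of ramp, so we may take $r_w(t)=t$. Draw $w$ uniformly, independently of the seed.

Let the *$j$-th reference run* be the run of $Opt'$ on the function obtained from (3) by deleting the terms of index at least $j$. It depends only on the seed and on $I_{m_{j-1}}(w)$. Given these data, $w$ is uniform in that interval. So each point of the reference run lies within distance $\rho$ of $w$ with probability at most $2\rho\,2^{m_{j-1}}$. This bounds the probabilities of three kinds of events in the $j$-th reference run.

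- Some point visited or recommended up to step $N_j$ is within $2^{1-m_j}$ of $w$. The probability is at most $8N_j2^{m_{j-1}-m_j}=8\cdot2^{-j}$.
- The recommendation at step $N_j$ is within $2^{-m_{j-1}-j}$ of $w$. The probability is at most $2^{1-j}$.
- For a given $N\in(N_{j-1},N_j]$, with $j\ge2$, the recommendation at step $N$ is within $N^{-3}$ of $w$. The probability is at most $2N^{-3}2^{m_{j-1}}\le2N^{-3/2}$.

These bounds are summable. By the Borel–Cantelli lemma, almost surely only finitely many of the events occur.

The truncated function equals $f_w$ at all points farther than $2^{1-m_j}$ from $w$. Thus, for large $j$, the true run agrees with the $j$-th reference run up to step $N_j$, and (5) applies to its recommendations. This gives a), b) and c). Fubini's theorem completes the proof. □

### 3.2 A jump survives every increasing transformation

**Theorem 2: Exponential lower bound.** *Let $\liminf T(n)/2^n=0$, and let $(\eta_N)$ be any positive sequence tending to $0$. There are quasi-convex functions $(f_w)_{w\in W}$ on $[-1,3]$, where $f_w$ has the unique minimizer $w$ and one point of discontinuity, and a deterministic algorithm $Opt$, such that:*

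*a) for every $w\in W$ and every $g\in G$,*
$$|x'_n(Opt,g\circ f_w)-w|=O(n^22^{-n}),$$
*with a constant depending on $w$ and $g$;*

*b) for every randomized comparison-based $Opt'$ and almost every $w$, almost surely, property (1) fails for $f=f_w$ and $H=G$. Moreover,*
$$|x'_N(Opt',f_w)-w|\ge N^{-3}\ \text{ for all large }N,\qquad\limsup_{N\to\infty}\frac{|x'_N(Opt',f_w)-w|}{\eta_N}=\infty .$$

**Interpretation.** The family $\{g\circ f_w\}$ is stable under all increasing transformations, so comparisons are optimal on it at every fixed horizon, in the sense of [4]. Yet $Opt$ converges linearly on each of its members, and no comparison-based algorithm does.

**Proof.** We use (3) with the ramp $r_w(t)=t+\mathbf 1_{t>w}$.

**Step 1: We choose the scales.** Given $m_{j-1}$, choose $m_j\ge3(m_{j-1}+j)$ such that $n_j=m_j+4j$ satisfies
$$T(n_j)\le N_j\qquad\text{and}\qquad\eta_{N_j}\le2^{-m_{j-1}-2j}. \tag{6}$$
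The first condition reads $T(n_j)/2^{n_j}\le2^{-m_{j-1}-5j}$, and holds for arbitrarily large $m_j$. The second holds for all large $m_j$.

**Step 2: We define $Opt$.** Let $f=g\circ f_w$ be the observed function. For a dyadic interval $I=[s,t]\subset[0,1]$, put $\Delta(I)=f(2+t)-f(2+s)$.

> **Algorithm 1** Largest difference first.
>
> Visit $2$ and $3$, and start a list with the interval $[0,1]$. Then repeat:
>
> 1. Select and remove from the list an interval $I$ with largest $\Delta(I)$, the leftmost in case of a tie. Let $c$ be its midpoint. Recommend $c$ throughout this iteration.
> 2. If $|I|=2^{-m_j}$ for some $j\ge1$, visit $c$ and $c\pm2|I|$. Unless $f(c)$ is strictly the smallest of the three values, discard $I$ and return to 1.
> 3. Visit $2+c$, and add the two halves of $I$ to the list.

Call an interval *true* if it contains $w$, and *false* otherwise. By (4) and (5), a true interval passes the test in line 2. Conversely, passing the test implies $|c-w|<2|I|$, because $f$ is monotone on each side of $w$.

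**Step 3: We show that only finitely many false intervals are selected.** At the start of every iteration, the list contains a true interval. Every true interval satisfies
$$\Delta(I)\ge\gamma:=g(1+w)-g(w)>0 .$$
So every selected interval has $\Delta(I)\ge\gamma$. Since $f$ is increasing on $[2,3]$, a family of selected intervals with disjoint interiors has at most $\Delta([0,1])/\gamma$ members.

Each selected false interval is contained in a maximal one. The maximal ones have disjoint interiors, so they are finitely many. Each is closed and does not contain $w$. Hence all selected false intervals lie at distance at least some $\rho>0$ from $w$.

Fix $j$ with $2^{1-m_j}<\rho$ and with $2^{-m_j}$ smaller than the length of every maximal one. All selected false intervals of length $2^{-m_j}$ then fail the test. No shorter false interval is ever selected, which proves the claim.

**Step 4: Conclusion.** For large $n$, step $n$ belongs to an iteration that processes a true interval $I_m(w)$. Counting evaluations gives
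$$m\le n\le C+m+3\,\#\{i\ge1:m_i\le m\}, \tag{7}$$
where $C$ does not depend on $n$. As $m_i\ge3^i$, we obtain $m\ge n-C-3\log_3n$. Since $3\log_32<2$, this proves a).

Now take $n=n_j$ with $j$ large. If $m<m_j$, then (7) gives $m_j+4j\le C+m_j+3j$, which is false. Hence $x'_{n_j}(Opt,g\circ f_w)\in I_{m_j}(w)$. By (4), (6) and Lemma 2a),
$$f_w\big(x'_{n_j}(Opt,g\circ f_w)\big)\le-1+2^{-j}<-1+2^{1-j}\le f_w\big(x'_{T(n_j)}(Opt',f_w)\big)$$
for all large $j$. The exceptional event in Lemma 2 does not depend on $g$, so (1) fails. The last two claims follow from Lemma 2c), and from Lemma 2b) together with (6). □

**Corollary: The exact price of anytime robustness.** *Let $F$ be the set of all real functions on $[-1,3]$, or the set of quasi-convex ones with a unique minimizer and at most one discontinuity. Let $H=G$ or $H=G^0$. Then $T$ is admissible for $(F,H)$ if and only if*
$$\liminf_{n\to\infty}T(n)/2^n>0 .$$

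**Proof.** Necessity is Theorem 2. For sufficiency, apply Theorem 1 with $\varepsilon$ smaller than the lower limit. Then $T(n)>3n+\varepsilon2^n$ for large $n$. □

**Remark.** There is no conflict with the corollary in [4]. The constant in Theorem 2a) is not uniform over the family, and the values visited by Algorithm 1 do not converge to the minimum.

## 4 Continuous fitness functions: the price depends on the transformations

### 4.1 All continuous transformations

For a continuous function on a connected domain, occasional extra evaluations fill every gap between values. A labelling of the kind used in [4] then suffices.

**Theorem 3: Almost no loss for continuous functions.** *Let $D$ be a connected separable metric space, $Opt$ a deterministic algorithm, and $T$ an increasing map with $T(n)-n\to\infty$. There is a deterministic comparison-based $Opt'$ such that, for every continuous $f$, some $g\in G^0$ satisfies*
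$$x'_{T(n)}(Opt',f)=x'_n(Opt,g\circ f)\quad\text{for all }n.$$

**Proof.** At step $T(n)$, the algorithm $Opt'$ performs step $n$ of $Opt$, using labels as answers. At the infinitely many other steps, it visits the terms of a dense sequence of $D$.

Every new value $z(x)$ is inserted. The first one receives the label $1/2$. If at a later step $k$ the new value falls in a cell with endpoint $0$ or $1$, the piece with that endpoint keeps the fraction $1-2^{-k}$ of the height. In any other cell, the new value receives the middle label.

If all the cells of a chain have an endpoint in $\{0,1\}$, its width stays at least $1/10$ and its height has a positive limit. The cells of any other chain are eventually contained in the interval $z(D)$. The inserted values are dense in $z(D)$, so the width tends to $0$. The chain is therefore split infinitely often, and its height tends to $0$ as well. Lemma 1 gives a homeomorphism $h$, and we take $g=h\circ\psi$. □

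### 4.2 Transformations with a modulus of continuity

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0^+)=0$. Let $G^\omega$ be the set of $g\in G$ for which there is a constant $C$ with $g(t)-g(s)\le C\omega(t-s)$ for $0\le s<t\le1$. For a suitable $\omega$, this set contains all locally Hölder increasing maps.

**Theorem 4: The exponential loss returns.** *If $\liminf T(n)/2^n=0$, then $T$ is not admissible for the continuous quasi-convex functions on $[-1,3]$ and $H=G^\omega$.*

**Proof.** We use (3) with another ramp. Put $n_j=3+\sum_{i=1}^j(m_i+1)$. The difference $n_j-m_j$ is known before $m_j$ is chosen. So, as in (6), we can arrange that $T(n_j)\le N_j$. Also choose $\delta_k\in(0,1/2)$ with $\omega(\delta_k)\le4^{-k}$.

Given $w$, form an infinite word $s_1s_2\cdots$ by concatenating blocks. Block $j$ is a star followed by the first $m_j$ binary digits of $w$. Let $\xi_1,\xi_2,\dots$ be independent bits. The bit $\xi_k$ is uniform if $s_k$ is a star, and otherwise equals $s_k$ with probability $1-\delta_k$. Let $r_w$ be the distribution function of $\sum_k\xi_k2^{-k}$. This law has full support in $[0,1]$, and it has no atoms because infinitely many bits are uniform. So $r_w$ is continuous and increasing, and $f_w$ is continuous.

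The algorithm $Opt$ visits $2$ and $3$. It then bisects $[0,1]$ repeatedly, with one evaluation per bisection, and always keeps a half with larger $\Delta$. The half kept at the $k$-th bisection has $\Delta\ge2^{-k}\Delta([0,1])$.

If $s_k$ is a digit, the half that disagrees with it has probability at most $\delta_k$ under the above law. For $g\in G^\omega$, that half has $\Delta\le C4^{-k}$. Hence, for all large $k$ such that $s_k$ is a digit, the $k$-th choice equals $s_k$.

At step $n_j$, let $Opt$ recommend the midpoint of the dyadic interval spelled by its last $m_j$ choices. For large $j$, this interval is $I_{m_j}(w)$. As before, (4) and Lemma 2a) show that (1) fails almost surely, for almost every $w$. □

### 4.3 Smooth transformations of the sphere function

At a fixed horizon, $C^\infty$ transformations are as strong as arbitrary ones [4]. Over an infinite run they are much weaker. The proof uses the familiar fact that an increasing transformation preserves gradient directions (see e.g. [6]), and the counting argument of [11].

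**Theorem 5: No slowdown suffices for smooth transformations.** *Let $d\ge2$, $D=\mathbb R^d$, and $f_w(x)=\|x-w\|^2$ for $w\in[0,1]^d$. For every positive sequence $(\epsilon_n)$, there is a deterministic $Opt$ such that, for every $w$ and every $g\in G$ of class $C^2$,*
$$\|x'_n(Opt,g\circ f_w)-w\|\le\epsilon_n\quad\text{for all large }n.$$
*Consequently, no $T$ is admissible for these functions and transformations.*

**Proof.** List the pairs of rational points as $(p_k,q_k)_{k\ge1}$, each pair occurring infinitely often. Put
$$\Gamma(A,B)=\|A\|^2\|B\|^2-\langle A,B\rangle^2,\qquad\delta_r=\frac1r\min\{1,\epsilon_1,\dots,\epsilon_{(r+1)(2d+2)}\}.$$
Start with $k=1$. Round $r$ uses $2d+2$ evaluations to compute the forward-difference gradients $A$ and $B$ at $p_k$ and $q_k$, with step $\delta_r$. If $\Gamma(A,B)<1/k$, increase $k$ by one. Otherwise, recommend throughout the next round the point of the line $p_k+\mathbb RA$ nearest to the line $q_k+\mathbb RB$. All other recommendations are arbitrary.

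The true gradient at $x$ is $2g'(\|x-w\|^2)(x-w)$, and at a fixed point the finite-difference error is $O(\delta_r)$. Since $g'>0$ on some open subinterval of $(0,\infty)$, some rational pair has independent true gradients. At a sufficiently late occurrence of this pair, the test would succeed forever. So $k$ is eventually constant.

For the final pair, the true gradients satisfy $\Gamma\ge1/k$, and their two lines meet exactly at $w$. The recommended point is a smooth function of $(A,B)$ where $\Gamma>0$. Its error is thus $O(\delta_r)$, which proves the first claim.

For a comparison-based algorithm with a fixed seed, $x'_N$ takes at most $N^N$ values, one for each possible ranking. The points within $N^{-N}$ of these values have total volume at most $N^N(2N^{-N})^d$, which is summable. So for almost every $w$, almost surely, there is $c>0$ with $\|x'_N-w\|\ge cN^{-N}$ for all $N$. Taking $\epsilon_n=T(n)^{-T(n)}/n$ contradicts (1). □

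## 5 Discussion

### Discussion on the quality criterion

Property (1) compares recommendations by their fitness, whereas [4] uses their distance to the optimum. Theorem 1 applies to any criterion based on the set of visited points, including their least distance to the optimum. However, $Opt'$ need not know which visited point is the closest. Theorem 2 shows that this difficulty is real: the distance of the recommendations can fail any prescribed rate $(\eta_N)$, while a fitness-based algorithm converges linearly.

### Discussion on finite domains

The same order of quantifiers matters in runtime analysis, when $g$ is fixed and the problem size grows. On $\{0,\dots,2^d\}$, let $f(w)=-1$ and $f(i)=i2^{-d}+\mathbf 1_{i>w}$ for $i\ne w$. The ranking of the non-optimal points does not depend on $w$. So for uniform $w$, a comparison-based algorithm needs at least $2^{d-1}$ evaluations on average to visit $w$.

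Now fix $g\in G$. Visit both ends of the domain, and repeatedly bisect, among the current intervals of length at least $2$, one with the largest difference of values. Until $w$ is found, this difference is at least
$$\gamma=\min\{g(1)-g(1/2),\ g(3/2)-g(1)\}>0 .$$
At most $(g(2)-g(0))/\gamma$ intervals of each length are therefore bisected. The optimum is found in $O(d)$ evaluations, with a constant depending only on $g$.

## 6 Conclusions

Comparison-based algorithms lose nothing against the worst transformation at a fixed horizon. When one transformation must serve for a whole run, the worst-case cost of matching $n$ steps has exact order $2^n$, and randomization does not reduce it. For continuous functions on connected separable domains, the fixed-horizon conclusion is almost recovered. This recovery needs transformations with no prescribed modulus of continuity.

The results have three limitations. First, the upper bounds simulate deterministic optimizers. They apply to a randomized one seed by seed, but $g$ then depends on the seed. Second, we count only fitness evaluations. Third, Theorem 4 is only a lower bound, and we have not determined the exact price for Lipschitz or Hölder transformations.

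## References

[1] Auger, A. and Hansen, N. (2016). Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM Journal on Optimization*, 26(3). arXiv:1310.7697.

[2] Doerr, B. and Winzen, C. (2014). Ranking-based black-box complexity. *Algorithmica*, 68. arXiv:1102.1140.

[3] Emek, Y., Fraigniaud, P., Korman, A., and Rosén, A. (2011). Online computation with advice. *Theoretical Computer Science*, 412(24).

[4] Gelly, S., Ruette, S., and Teytaud, O. (2007). Comparison-based algorithms are robust and randomized algorithms are anytime. *Evolutionary Computation*, 15(4).

[5] Gravin, N., Sun, E., and Tang, Z. G. (2023). Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. In *Proceedings of FOCS 2023*. arXiv:2204.01418.

[6] Karabag, M. O., Neary, C., and Topcu, U. (2021). Smooth convex optimization using sub-zeroth-order oracles. arXiv:2103.00667.

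[7] Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4).

[8] Plaskota, L. and Wasilkowski, G. W. (2005). Adaption allows efficient integration of functions with unknown singularities. *Numerische Mathematik*, 102.

[9] Richtárik, P. and Mahran, A. (2026). Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.

[10] Scheinberg, K. and Xiong, Z. (2026). Function-free optimization via comparison oracles. arXiv:2604.26867.

[11] Teytaud, O. and Gelly, S. (2006). General lower bounds for evolutionary algorithms. In *Parallel Problem Solving from Nature (PPSN IX)*.
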